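# Sequential Team Selection with Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

# Each Interview Is Worth Θ(1/log\* n)

## Abstract

A near-best of $n$ noisily evaluated candidates can be found with $O(n)$ queries and one interview per candidate. We determine what interviews are worth when the goal is a *team* from an arbitrary family, or more generally the best of any set of weighted averages of the candidates' values.

Suppose that the expected number of queries is a large enough constant times $n$, and that the optimal value is at least $1/2$. We show that in the worst case over families, the best expected fraction of the optimum attainable with $r$ interviews per candidate is $\Theta(\min\{1,r/\log^* n\})$. We also determine this fraction, up to absolute constants, for every larger query budget. For one interview, the optimal order $1/\log^* n$ is attained in a random-order stream of unknown length. Under adversarial order the fraction drops to $O((\log n)^{-1/4})$.

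For near-optimal selection, we show that $r$ interviews and $O\big(\frac n{\epsilon^2}(\log^{(r)}n+\ln\frac1\delta)\big)$ queries find an $\epsilon$-optimal team with probability $1-\delta$ in every family, where $\log^{(r)}$ is the $r$-fold logarithm. This is worst-case optimal for each fixed $r$ and small $\epsilon,\delta$.

## 1. Introduction

In pure exploration, a learner samples unknown alternatives and then makes one decision. The basic task is to find an alternative whose mean is within $\epsilon$ of the largest of $n$ means. With confidence $1-\delta$ this takes $\Theta(\frac n{\epsilon^2}\ln\frac1\delta)$ queries (Even-Dar et al., 2006; Mannor & Tsitsiklis, 2004). The absence of a $\log n$ factor comes from concentrating queries on promising alternatives, which classical algorithms do by returning to them many times.

Returning can be expensive. An applicant must travel again, or an experiment must be set up again. Falahatgar et al. (2020) showed that for a single hire it is unnecessary. When candidates arrive in random order, one interview each attains the optimal query complexity, even if $n$ is unknown. They proposed extending this to more general settings.

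Many decisions involve several alternatives at once: a team, a route, an assignment, a portfolio. Whether a candidate deserves a long interview then depends on possible teammates who have not yet been seen. We ask how much is lost, for decisions of this kind, by limiting the number of interviews.

### 1.1. Sequential team selection

Candidate $i\in[n]$ has an unknown value $v_i\in[0,1]$, and each query to $i$ returns an independent Bernoulli$(v_i)$ response. A *decision set* is a known, finite, nonempty set $X$ of vectors $x\ge0$ with $\sum_i x_i\le1$. Decision $x$ has value $x\cdot v$. Fix an optimal decision $x^*$ and let $\mathrm{OPT}=x^*\cdot v$. A decision is *$\epsilon$-optimal* if its value is at least $\mathrm{OPT}-\epsilon$.

The unit vectors give ordinary maximization. Any family of teams of size at most $k$ is represented by giving each member weight $1/k$. We assume nothing else about $X$.

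An *interview* is a maximal run of consecutive queries to one candidate. Its length may depend on the responses. An *$r$-interview algorithm* never interviews a candidate more than $r$ times. Unless stated otherwise, it chooses the order of its interviews adaptively.

Let $\log^{(0)}n=n$ and $\log^{(L)}n=\max\{1,\ln\log^{(L-1)}n\}$. Let $\log^*n$ be the least $L\ge1$ with $\log^{(L)}n=1$.

For one hire, Assadi & Wang (2020) gave query-optimal streaming algorithms that store few candidates. Jin et al. (2021) removed the random-order assumption from the one-interview result and extended it to the top $k$ candidates. Selection from general families was introduced by Chen et al. (2014). With unlimited interviews, Zhou et al. (2014) and Chen et al. (2016) studied our accuracy criterion for cardinality and matroid constraints. As the latter observed, the semi-bandit bound of Audibert et al. (2014) yields expected error $\epsilon$ with $O(n/\epsilon^2)$ queries. That bound covers any family of equal-size teams, but its algorithm switches candidates constantly. For general $X$ and boundedly many interviews, we know of no earlier bound better than the $O(\frac n{\epsilon^2}\ln\frac n\delta)$ of uniform sampling.

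**Questions** a) How many queries does an $r$-interview algorithm need to find an $\epsilon$-optimal decision? b) With fewer queries, what fraction of the optimum can it secure? c) Does the order of the candidates matter?

**Results** Theorem 4 finds an $\epsilon$-optimal decision with probability $\ge1-\delta$, for every $X$, using $r$ interviews and

$$O\Big(\frac n{\epsilon^2}\Big(\log^{(r)}n+\ln\frac1\delta\Big)\Big)$$

queries. Theorem 14 shows that this is worst-case optimal for fixed $r$ and small $\epsilon,\delta$. Thus with $\log^*n$ interviews, every decision set can be handled at the query cost of a single hire.

Our main result answers b). Let $\rho(n,r,m)$ be the supremum of all $\rho$ such that every decision set on $n$ candidates admits an $r$-interview algorithm that

- asks at most $mn$ queries in expectation, for every $v$, and
- has expected value at least $\rho\cdot\mathrm{OPT}$ whenever $\mathrm{OPT}\ge1/2$.

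Theorem 15 shows that for all $n\ge2$, all $r\ge1$, and all $m$ above an absolute constant,

$$\rho(n,r,m)=\Theta\Big(\min\Big\{1,\frac rL\Big\}\Big),\qquad L=\min\{\ell\ge1:\log^{(\ell)}n\le m\}.$$

For example, one interview secures a constant fraction of the optimum with $O(n\log\log\log n)$ queries. With $O(n)$ queries it secures $\Theta(1/\log^*n)$, and no constant number of interviews secures a constant fraction.

For c), Theorem 12 attains the fraction $\Omega(1/\log^*n)$ in the model of Falahatgar et al. (2020): one interview, random order, and unknown $n$. Choosing the order therefore gains at most a constant factor. Adversarial order, which is harmless for one hire, lowers the fraction to $O((\log n)^{-1/4})$ (Theorem 17).

**General Models** The upper bounds hold, with the same proofs, for any response distributions on $[0,1]$. The algorithms access $X$ only through polynomially many calls to an oracle that maximizes $x\cdot u$ for a given $u\ge0$.

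### 1.2. Related techniques

The distinction between overestimation, which matters for whatever is selected, and underestimation, which matters only for the optimum, comes from Falahatgar et al. (2020) and earlier elimination algorithms.

Sample sizes that grow as a tower appear in Agarwal et al. (2017) and Assadi & Wang (2020). Iterated-logarithm lower bounds are known for *rounds* of nonadaptive queries (Goyal & Saks, 2010; Agarwal et al., 2017; Peng & Yang, 2026), and ours also proceeds one level of a tower at a time. Those bounds do not apply to interviews, since a single hire needs about $\log^*n$ rounds but only one interview.

Testing how an element would fare if added to a random sample is the idea behind the sampling lemma of Karger et al. (1995). It was used for matroid bandits by Chen et al. (2016) and for submodular maximization by Barbosa et al. (2016). Our use of it needs no exchange property or submodularity.

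Secretary problems with general constraints (Rubinstein & Singla, 2026) or shortlists (Agrawal et al., 2019) also use random order. There values are seen exactly and selections are irrevocable. Here the irrevocable choice is how accurately to measure.

**Outline** Section 2 treats near-optimal selection. Section 3 treats fewer interviews. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2. Near-Optimal Selection

### 2.1. Preliminaries

Let $0<\epsilon\le1$ and $\eta=\epsilon/3$. Both algorithms evaluate candidates at up to $L$ *levels* of accuracy. Given $a_1\ge\max\{3,\log^{(L)}n\}$, define

$$a_{\ell+1}=e^{a_\ell},\qquad N_\ell=\Big\lceil\frac{2a_\ell}{\eta^2}\Big\rceil,\qquad Q_\ell=\frac{a_{\ell+1}^2}{n}.$$

We regard each candidate's responses as drawn in advance. The level-$\ell$ estimate $\hat v_{i,\ell}$ is the mean of the first $N_\ell$ responses of $i$. We call $Q_\ell$ the *quota* of level $\ell$. Ties between decisions are broken by a fixed rule.

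**Lemma 1.** *(i) $Q_L>1$. (ii) $\sum_{\ell\ge1}a_{\ell+1}^{-2}\le e^{-a_1}/10$. (iii) If for each $\ell\ge1$ at most $4/Q_\ell$ candidates are evaluated beyond level $\ell$, the number of queries is $O(na_1/\epsilon^2)$. The same holds with both counts taken in expectation.*

**Lemma 2.** *For all $i$ and $\ell$,*

1. $\mathbb E\big(|\hat v_{i,\ell}-v_i|-\eta\big)_+\le\eta\,a_{\ell+1}^{-4}$,
2. $\Pr(\hat v_{i,\ell}>2v_i+\eta)\le\eta\,a_{\ell+1}^{-4}$,
3. $\mathbb E\min_{\ell\le L}\hat v_{i,\ell}\ge v_i-\eta$.

### 2.2. Suboptimal selection

Asking everyone $O(\frac1{\epsilon^2}\ln\frac n\delta)$ queries makes all estimates accurate, so the empirically best decision is $\epsilon$-optimal. With fewer queries a small fraction of the candidates are overestimated, and the empirically best decision may consist of exactly those.

We therefore limit how much we rely on any one estimate. If a random decision puts average weight at most $Q_\ell$ on each level-$\ell$ estimate, the rare bad estimates contribute little, however the decision was chosen.

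### 2.3. CALLBACK

CALLBACK enforces this limit with a clock. It holds the empirically best decision and charges each candidate for its weight in that decision. A candidate whose quota runs out is invited to a longer interview.

**Algorithm 1** CALLBACK

**inputs** decision set $X$, interview limit $r$, accuracy $\epsilon$, uncertainty $\delta$

**initialize** $L\leftarrow r$ and $a_1\leftarrow\max\{3,\log^{(r)}n,\ln\frac1\delta\}$. Interview each candidate $i$ to level $\ell_i\leftarrow1$ and set its load to $0$.

1. As $t$ runs from $0$ to $1$:
   - Let $x(t)\in X$ maximize $\sum_ix_i\hat v_{i,\ell_i}$.
   - Increase the load of each $i$ at rate $x_i(t)$.
   - When the load of $i$ reaches $Q_{\ell_i}$, reset it to $0$, increase $\ell_i$ by one, and interview $i$ to the new level.
2. **return** $x(T)$, for an independent uniform $T\in[0,1]$.

The decision changes only at callbacks, so the clock can be advanced from one callback to the next.

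#### 2.3.1. Correctness Proof

**Lemma 3.** $\mathbb E\big(\mathrm{OPT}-x(T)\cdot v-2\eta\big)_+\le\eta\delta$.

By Markov's inequality, the error exceeds $3\eta=\epsilon$ with probability at most $\delta$.

#### 2.3.2. Query Analysis

The total load ever charged is at most $1$, so at most $1/Q_\ell$ candidates leave level $\ell$. By Lemma 1(i), none leaves level $r$. Lemma 1(iii) now gives the following.

**Theorem 4.** *For every decision set, $r\ge1$, and $\epsilon,\delta\in(0,1)$, CALLBACK is an $r$-interview algorithm that always uses $O\big(\frac n{\epsilon^2}(\log^{(r)}n+\ln\frac1\delta)\big)$ queries and, w.p. $\ge1-\delta$, outputs an $\epsilon$-optimal decision. The implied constant is absolute.*

## 3. Selection with Fewer Interviews

CALLBACK spends one interview per level. With $r<L$ interviews, a candidate must climb several levels in one sitting, before we know how heavily it will be used.

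We predict its use from the past. The algorithm runs in phases, each involving a random subset of the candidates. An absent candidate is charged the load that it *would have* received had it been present. These charges are computed when the candidate next appears, and they determine the length of its interview.

Because attendance is random, the hypothetical loads are proportional in expectation to the real ones, so few candidates climb high. And because there are only $L$ levels, a member of the optimal team exhausts its quota in fewer than $L$ phases. In the other phases it can be used in full if present.

### 3.1. Tools

The subroutine SPREAD runs the clock of CALLBACK without asking any queries. A candidate whose quota runs out is ignored from then on.

**Algorithm 2** SPREAD

**inputs** set $S$, and for each $i\in S$ a score $u_i\in[0,1]$ and a remaining quota $c_i>0$

**initialize** $z_i\leftarrow0$ for $i\in S$. Call $i$ *active* while $z_i<c_i$.

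1. As $t$ runs from $0$ to $1$:
   - Let $x(t)\in X$ maximize $\sum_{i\text{ active}}x_iu_i$.
   - Increase each active $z_i$ at rate $x_i(t)u_i$.
2. **return** the path $x(\cdot)$ and the final loads $z_i$.

**Lemma 5.** *The output of SPREAD satisfies*

$$\sum_{i\in S:\,z_i<c_i}x_i^*u_i\ \le\ \sum_{i\in S}z_i\ \le\ 1
\qquad\text{and}\qquad
\int_0^1x(t)\cdot v\,dt\ \ge\sum_{i\in S:\,u_i\le v_i}z_i .$$

### 3.2. SHADOW

We use the conservative scores

$$u_{i,\ell}=\tfrac12(\hat v_{i,\ell}-\eta)_+ .$$

The *state* of a candidate consists of its level, its score at that level, and its remaining quota. We first describe SHADOW as if all states were known.

**Algorithm 3** SHADOW

**inputs** decision set $X$, integers $1\le r\le L$, accuracy $\epsilon$

**initialize** $a_1\leftarrow\max\{3,\log^{(L)}n\}$, $P\leftarrow4L$, $\tau\leftarrow r/(2P)$. Every candidate has level $1$ and remaining quota $PQ_1$.

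1. For phases $j=1,\dots,P$:
   - A candidate is *eligible* if it was invited fewer than $r$ times before phase $j$.
   - Invite each candidate independently w.p. $\tau$. Let $S_j$ be the set of eligible invited candidates.
   - Run SPREAD on $S_j$ to obtain the path $x_j(\cdot)$.
   - For each eligible $i$, let $z_{i,j}$ be the load of $i$ when SPREAD is run on $S_j\cup\{i\}$. For ineligible $i$ let $z_{i,j}=0$. All runs use the states at the start of the phase.
   - Subtract $z_{i,j}$ from the remaining quota of $i$. If the quota becomes $0$, *promote* $i$ from its level $\ell$ to level $\ell+1$, with quota $PQ_{\ell+1}$.
   - Let $V_j=\sum_{i\in S_j}z_{i,j}$. If $V_1+\dots+V_j\ge r$, exit the loop.
2. Let $J$ be the last phase run. **return** $x_j(T)$, for independent uniform $j\in[J]$ and $T\in[0,1]$.

An absent candidate affects nobody else, so its updates can be postponed.

**Lemma 6.** *SHADOW can be implemented by interviewing, in each phase $j$, only the members of $S_j$, once each and in any order. Each is evaluated only up to its level at the start of that phase. In particular, SHADOW is an $r$-interview algorithm.*

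#### 3.2.1. Correctness Proof

For the analysis, let the states evolve through all $P$ phases, even if $J<P$. Let $I_{i,j}$ indicate that $i$ is invited in phase $j$. Let $\mathcal F_{i,j}$ be the $\sigma$-field generated by all responses, all invitations before phase $j$, and the phase-$j$ invitations of candidates other than $i$.

**Lemma 7.** *The following are determined by $\mathcal F_{i,j}$: the event $j\le J$, the eligibility and state of $i$ at the start of phase $j$, the load $z_{i,j}$, and whether $i$ is promoted in phase $j$. Every $\mathcal F_{i,j}$-measurable $Y\ge0$ satisfies $\mathbb E[I_{i,j}Y]=\tau\,\mathbb EY$.*

Define the total estimated value, and the part of it that may be overestimated, by

$$W=\sum_{j\le J}V_j,\qquad D=\sum_{j\le P}\sum_{i\in S_j}z_{i,j}\,\mathbf 1\{u_{i,\ell_i(j)}>v_i\},$$

where $\ell_i(j)$ is the level of $i$ at the start of phase $j$. We first show that the estimated value is large.

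**Lemma 8.** $\mathbb EW\ge\frac r8(\mathrm{OPT}-2\eta)$.

Next we show that little of it is due to overestimation.

**Lemma 9.** $\mathbb ED\le r\eta/8$.

By Lemma 5 and $J\le P$, the expected value of the output is at least

$$\frac{\mathbb EW-\mathbb ED}{P}\ge\frac r{32L}(\mathrm{OPT}-3\eta).$$

#### 3.2.2. Query Analysis

The exit rule bounds the real loads, and Lemma 7 transfers this bound to the hypothetical ones.

**Lemma 10.** *The expected number of candidates evaluated beyond level $\ell$ is at most $4/Q_\ell$.*

Together with Lemma 1(iii), this proves the guarantee of SHADOW.

**Theorem 11.** *For every decision set, $1\le r\le L$, and $\epsilon\in(0,1)$, SHADOW is an $r$-interview algorithm that uses $O(\frac n{\epsilon^2}\log^{(L)}n)$ queries in expectation and outputs a decision of expected value at least*

$$\frac r{32L}\,(\mathrm{OPT}-\epsilon).$$

*The implied constant is absolute.*

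### 3.3. Agnostic sequential version

When $r=1$ the sets $S_j$ are disjoint, and they can be taken to be consecutive segments of a random-order stream. Restarting on blocks of doubling length removes the need to know $n$. The oracle is called only with scores supported on candidates who have already arrived.

**Theorem 12.** *Suppose that the candidates arrive in uniformly random order and $n$ is unknown. For every decision set and $\epsilon\in(0,1)$, there is an algorithm that interviews candidates only on arrival, uses $O(n/\epsilon^2)$ queries in expectation, and outputs a decision of expected value at least $(\mathrm{OPT}-\epsilon)/(128\log^*n)$.*

## 4. Lower Bounds

### 4.1. Adaptively chosen order

Let $X_{n,L}$ consist of $\lfloor n/L\rfloor$ disjoint teams of size $L$, each member having weight $1/L$. A candidate is *strong* if its value is $p$ and *weak* if its value is $q<p$. A team is *perfect* if all its members are strong, and a *decoy* if exactly $r$ are.

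**Proof Sketch** Strong responses from $r$ members do not distinguish the perfect team from a decoy. Hence the algorithm cannot afford to take any member to the next level until $r$ others have been examined at the current one. Each of the $L$ levels consumes $r$ interviews, and the last consumes one more. The team has only $rL$ interviews available.

**Lemma 13.** *Let $1\le r<L$, $0<q<p<1$, $0<\beta<1/3$, and $d=\frac{(p-q)^2}{q(1-q)}$. Consider an $r$-interview algorithm for $X_{n,L}$ that asks at most $mn$ queries in expectation on every instance. If*

$$\log^{(L-1)}n\ \ge\ (2L/\beta)^{L+3}\max\{1,dm\},$$

*then on some instance with one perfect team and all other teams decoys, it outputs the perfect team w.p. at most $3\beta$.*

Taking $L=r+1$ shows that CALLBACK is optimal.

**Theorem 14.** *There is an absolute $\delta_0>0$, and for each $r\ge1$ a constant $c_r>0$, such that the following holds for $n\ge2$, $\epsilon\le\frac1{8(r+1)}$, and $\delta\le\delta_0$. For some decision set, every $r$-interview algorithm that outputs an $\epsilon$-optimal decision w.p. $\ge1-\delta$ on all instances needs, on some instance, at least $c_r\frac n{\epsilon^2}(\log^{(r)}n+\ln\frac1\delta)$ queries in expectation.*

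Taking larger teams shows that SHADOW is optimal up to a constant factor.

**Theorem 15.** *There are an absolute constant $m_0\ge1$ and a sequence $\gamma_L\to0$ such that for all $n\ge2$, $r\ge1$, and $m\ge m_0$, with $L=\min\{\ell\ge1:\log^{(\ell)}n\le m\}$,*

$$\frac1{128}\min\Big\{1,\frac rL\Big\}\ \le\ \rho(n,r,m)\ \le\ \min\Big\{1,(1+\gamma_L)\frac rL\Big\}.$$

For constant $m$ we have $L=\log^*n-O(1)$. The same instances show that the $\log^*n$ interviews of Theorem 4 have the right leading constant as $\epsilon\to0$.

**Corollary 16.** *Fix $m\ge1$ and $\epsilon<1/2$. If every decision set on $n$ candidates admits an $r$-interview algorithm that uses at most $mn$ expected queries and is $\epsilon$-optimal w.p. $\ge3/4$, then $r\ge(1-2\epsilon-o(1))\log^*n$ as $n\to\infty$.*

### 4.2. Adversarial order

Theorem 12 relies on early candidates being representative of later ones. An adversary can instead arrange that later candidates reveal which of the earlier ones mattered.

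**Theorem 17.** *For all $n\ge2$ and $m\ge1$ there are a decision set and an arrival order with the following property. Every algorithm that interviews candidates only on arrival, and uses at most $mn$ expected queries on every instance, has expected value at most $48(m/\ln n)^{1/4}\cdot\mathrm{OPT}$ on some instance with $\mathrm{OPT}=1/2$.*

## 5. Conclusion and Future Work

We determined, up to absolute constants, the worst-case fraction of the optimum attainable over arbitrary decision sets for given numbers of interviews and queries. With linearly many queries, each interview is worth $\Theta(1/\log^*n)$ of the optimum, and $\log^*n$ interviews recover all but $\epsilon$ of it.

Three questions remain open. The constants in Theorem 15 do not match, and we do not know whether the fraction $(1-o(1))r/L$ is attainable. The guarantees of Section 3 hold in expectation, and we have not proved high-probability versions. Finally, we do not know the exact rate under adversarial order.

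## A. Near-Optimal Selection

### A.1. Proof of Lemma 1

By induction, $a_\ell\ge\log^{(L+1-\ell)}n$ for $\ell\le L+1$. Hence $a_{L+1}\ge n$ and $Q_L\ge a_{L+1}>1$.

Since $e^a\ge6a$ for $a\ge3$, we have $a_{\ell+1}\ge6a_\ell$. Therefore $\sum_{\ell\ge1}1/a_{\ell+1}\le2e^{-a_1}$. As $a_2\ge20$, (ii) follows.

Finally $N_\ell\le3a_\ell/\eta^2$, so the number of queries is at most

$$nN_1+\sum_{\ell\ge1}\frac4{Q_\ell}N_{\ell+1}\le\frac{3n}{\eta^2}\Big(a_1+4\sum_{\ell\ge1}\frac1{a_{\ell+1}}\Big)=O\Big(\frac{na_1}{\epsilon^2}\Big).\qquad\square$$

### A.2. Proof of Lemma 2

Write $N=N_\ell$ and $a=a_\ell$, so that $2N\eta^2\ge4a$. By Hoeffding's inequality, the first expectation is at most

$$\int_\eta^\infty2e^{-2Ns^2}\,ds\le\frac{e^{-2N\eta^2}}{2N\eta}\le\eta e^{-4a}.$$

A response $Y\in[0,1]$ with mean $v_i$ has $\mathbb Ee^Y\le1+(e-1)v_i\le e^{2v_i}$. By Markov's inequality, the probability in the second claim is at most $e^{-N\eta}\le e^{-2a/\eta}$. Since $\eta\le1/3$ and $a\ge3$, we have $2a/\eta\ge4a+2/\eta$. The claim follows from $e^{-2/\eta}\le\eta$.

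For the third claim, $\mathbb E|\hat v_{i,\ell}-v_i|\le1/(2\sqrt{N_\ell})\le\eta2^{-\ell}$, because $a_\ell\ge3\cdot4^{\ell-1}$. Sum over $\ell$. $\square$

### A.3. Proof of Lemma 3

Let $e_{i,\ell}=(|\hat v_{i,\ell}-v_i|-\eta)_+$. Let $\ell_i(t)$ and $\hat v(t)$ be the levels and the vector of estimates at time $t$. Since $x(t)\cdot\hat v(t)\ge x^*\cdot\hat v(t)$,

$$\mathrm{OPT}-x(t)\cdot v\le x^*\cdot(v-\hat v(t))+x(t)\cdot(\hat v(t)-v)\le2\eta+\sum_i\big(x_i^*+x_i(t)\big)e_{i,\ell_i(t)}.$$

On every run, $\int_0^1x_i(t)\mathbf 1\{\ell_i(t)=\ell\}\,dt\le Q_\ell$. Hence

$$\int_0^1\big(\mathrm{OPT}-x(t)\cdot v-2\eta\big)_+dt\le\sum_{i,\ell}(x_i^*+Q_\ell)\,e_{i,\ell}.$$

The coefficients on the right are deterministic. By Lemmas 2 and 1(ii), its expectation is at most

$$\eta\sum_\ell(1+a_{\ell+1}^2)\,a_{\ell+1}^{-4}\le\eta e^{-a_1}\le\eta\delta.\qquad\square$$

## B. Selection with Fewer Interviews

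### B.1. Proof of Lemma 5

At each time, the total load grows at rate $\max_{x\in X}\sum_{i\text{ active}}x_iu_i\le1$. A candidate with final load $z_i<c_i$ is active throughout, so comparing with $x^*$ gives the lower bound on $\sum_i z_i$. If $u_i\le v_i$, then $z_i\le\int_0^1x_i(t)v_i\,dt$. Summing over such $i$ gives the last inequality, as the remaining terms of $x(t)\cdot v$ are nonnegative. $\square$

### B.2. Proof of Lemma 6

Suppose inductively that for each $j'<j$ we have recorded the states that the members of $S_{j'}$ had at the start of phase $j'$. Let $i\in S_j$.

During the interview of $i$, replay its history from phase $1$. Given the state of $i$ at the start of phase $j'$, the records suffice to run SPREAD on $S_{j'}\cup\{i\}$. This gives $z_{i,j'}$, and hence the level and quota of $i$ at the start of phase $j'+1$. Whenever the replay needs a score of $i$ that has not been measured, ask $i$ the additional queries.

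No other candidate is queried, so this is at most one interview. It ends with the state of $i$ at the start of phase $j$. Once all of $S_j$ has been interviewed, we can compute $x_j(\cdot)$ and $V_j$. Each candidate belongs to at most $r$ of the sets $S_j$. $\square$

### B.3. Proof of Lemma 7

The responses and the earlier invitations determine all states and eligibilities at the start of phase $j$, as well as $V_1,\dots,V_{j-1}$. The set $S_j\cup\{i\}$ does not depend on $I_{i,j}$, and SPREAD is deterministic. This proves the first statement. The second holds because $I_{i,j}$ is independent of $\mathcal F_{i,j}$. $\square$

### B.4. Proof of Lemma 8

Let $\underline u_i=\min_{\ell\le L}u_{i,\ell}$. A candidate receives total load at most $P$, which is less than $PQ_L$. It therefore never leaves level $L$, and is promoted fewer than $L=P/4$ times.

Let $A_{i,j}$ indicate that $i$ is eligible and not promoted in phase $j$, and set

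$$G=\sum_ix_i^*\underline u_i\sum_{j\le P}I_{i,j}A_{i,j}.$$

Lemma 5 gives $G\le\sum_{j\le P}V_j$. Also $G\le r$, since each candidate is in at most $r$ sets $S_j$. By the exit rule, either $W\ge r$ or $W=\sum_{j\le P}V_j$. In both cases $W\ge G$.

Eligibility is independent of the responses. By Markov's inequality, $i$ is ineligible in phase $j$ w.p. at most $\tau(j-1)/r=(j-1)/(2P)$. These probabilities sum to at most $P/4$. Hence, conditionally on all responses, the expectation of $\sum_{j\le P}A_{i,j}$ is at least $P-P/4-P/4=P/2$. By Lemma 7,

$$\mathbb EG=\tau\sum_ix_i^*\,\mathbb E\Big[\underline u_i\sum_{j\le P}A_{i,j}\Big]\ge\frac{\tau P}2\sum_ix_i^*\,\mathbb E\underline u_i .$$

Now $\tau P/2=r/4$, and Lemma 2 gives $\mathbb E\underline u_i\ge(v_i-2\eta)/2$. $\square$

### B.5. Proof of Lemma 9

The loads that $i$ receives while at level $\ell$ sum to at most $PQ_\ell$. By Lemmas 7, 2 and 1(ii),

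$$\begin{aligned}\mathbb ED&=\tau\sum_{i,j}\mathbb E\big[z_{i,j}\mathbf 1\{u_{i,\ell_i(j)}>v_i\}\big]\\&\le\tau P\sum_{i,\ell}Q_\ell\Pr(\hat v_{i,\ell}>2v_i+\eta)\le\frac r2\,\eta\sum_\ell a_{\ell+1}^{-2}\le\frac{r\eta}8.\qquad\square\end{aligned}$$

### B.6. Proof of Lemma 10

Since $V_j\le1$, the exit rule gives $W\le r+1\le2r$. By Lemma 7,

$$\mathbb E\sum_i\sum_{j\le J}z_{i,j}=\frac{\mathbb EW}\tau\le4P.$$

A candidate evaluated beyond level $\ell$ has received load at least $PQ_\ell$ in the phases up to $J$. The expected number of such candidates is therefore at most $4P/(PQ_\ell)$. $\square$

### B.7. Proof of Theorem 12

First suppose that $n$ is known, and take $r=1$. Label each candidate with the phase of its first invitation, or $\infty$ if there is none. The labels are i.i.d., and they determine the sets $S_j$. Their joint law is unchanged if we draw the multinomial label counts and then assign the labels, in increasing order, along a uniformly random permutation. By Lemma 6, SHADOW can thus be run on the stream, interviewing only on arrival.

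For unknown $n$, let block $b\ge0$ consist of arrivals $2^b,\dots,2^{b+1}-1$. On each block run SHADOW for $2^b$ candidates, with $r=1$, $L=\log^*2^b$ and accuracy $\epsilon/4$, giving score zero to everyone outside the block. Output the decision from the last complete block.

That block is a uniformly random subset of size at least $n/4$, in uniformly random order. The contribution of its members to $x^*\cdot v$ has expectation at least $\mathrm{OPT}/4$. Apply Theorem 11 conditionally on the subset, with decisions restricted to it. Candidates outside the block contribute nonnegative value, so the expected value is at least $(\mathrm{OPT}-\epsilon)_+/(128\log^*n)$.

Every block that starts has $2^b\le n$. Even if it is incomplete, its arrivals are distributed as a prefix of a uniformly random ordered sample of $2^b$ candidates. Its expected cost is thus at most that of a complete run, which is $O(2^b/\epsilon^2)$. Summing over blocks gives $O(n/\epsilon^2)$. $\square$

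## C. Lower Bounds

### C.1. Proof of Lemma 13

Set

$$\kappa=\Big(\frac\beta{2L}\Big)^L,\qquad B=\frac{6L}{\beta\kappa}\max\{1,dm\},\qquad\theta_0=0,\qquad\theta_{\ell+1}=Be^{L\theta_\ell}.$$

The $\theta_\ell$ increase. The hypothesis gives $4LB\le\log^{(L-1)}n$, so none of the first $L-1$ logarithms is truncated at $1$. For $y_\ell=4L\theta_\ell$ and $\ell\ge1$,

$$y_{\ell+1}=y_1e^{y_\ell/4}\le y_\ell e^{y_\ell/4}\le e^{y_\ell}.$$

By induction $y_{L-1}\le\ln n$. Hence

$$e^{L\theta_{L-1}}\le n^{1/4}\qquad\text{and}\qquad B\le\ln n.\tag{1}$$

In particular $n\ge L$, and the number of teams $M$ is at least $n/(2L)$.

*Change of measure.* Under $P_0$, every team is a decoy whose $r$ strong members are chosen uniformly and independently. Candidates in no team are weak. By Markov's inequality, some team receives at most $3mn/M\le6Lm$ queries in expectation and is output w.p. at most $3/M\le6L/n$. Fix such a team $F$. Let $P_1$ be the same as $P_0$, except that $F$ is perfect.

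For $i\in F$, let $\Lambda_i(N)$ be the log-likelihood ratio of strong against weak on the first $N$ responses of $i$. Let $n_i(t)$ count the queries to $i$ among the first $t$ queries. The likelihood ratio of $P_0$ to $P_1$ on the transcript of the first $t$ queries is

$$\lambda_t=\binom Lr^{-1}\sum_{R\subset F,\ |R|=r}\ \prod_{i\in F\setminus R}e^{-\Lambda_i(n_i(t))}.$$

Indeed, the factors due to other teams and to the algorithm's choices cancel. Write $\lambda_{\rm end}$ for the ratio at termination. Then

$$\mathbb E_1\sum_{t\ge0}\lambda_t\mathbf 1\{\text{query }t+1\text{ is to }F\}\le6Lm,\qquad\mathbb E_1\big[\lambda_{\rm end}\mathbf 1\{F\text{ is output}\}\big]\le\frac{6L}n.$$

Under $P_1$ we have $\mathbb E_1e^{\Lambda_i(1)}=1+d$, so $e^{\Lambda_i(N)-dN}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $L/\beta$ w.p. at most $\beta/L$.

Suppose that $P_1(F\text{ is output})>3\beta$. By a union bound and two applications of Markov's inequality, there is a run on which

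- (a) $\Lambda_i(N)\le dN+\ln(L/\beta)$ for all $i\in F$ and all $N$,
- (b) $\sum_t\lambda_t\mathbf 1\{\text{query }t+1\text{ is to }F\}\le6Lm/\beta$,
- (c) $\lambda_{\rm end}\le6L/(\beta n)$.

We show that this run contains too many interviews.

*Counting interviews.* Call $d\,n_i(t)$ the *depth* of $i$ at time $t$. If at most $r$ members of $F$ have depth above $\theta$, choose $R$ to contain them. Then (a) gives

$$\lambda_t\ge\kappa e^{-L\theta}.\tag{2}$$

At termination, at least $r+1$ members have depth above $\theta_{L-1}$. Otherwise (1), (2) and (c) would give $n^{3/4}\le6L/(\beta\kappa)\le B\le\ln n$, which is false.

Fix $0\le\ell\le L-2$, and consider the query that first makes $r+1$ members have depth above $\theta_\ell$. Just before each query up to and including this one, (2) holds with $\theta=\theta_\ell$. By (b), at most $\frac{6Lm}{\beta\kappa}e^{L\theta_\ell}$ of these queries went to $F$. All depths are therefore still at most $\theta_{\ell+1}$.

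Of the $r+1$ members, the $r$ who were not just queried have finished their latest interviews. So at least $r$ interviews of members of $F$ end at a depth in $(\theta_\ell,\theta_{\ell+1}]$.

These $L-1$ intervals are disjoint, and at least $r+1$ further interviews end above $\theta_{L-1}$. The $L$ members of $F$ thus have at least $rL+1$ interviews, a contradiction.

Hence $P_1(F\text{ is output})\le3\beta$, and the same holds for some instance in the support of $P_1$. $\square$

### C.2. Proof of Theorem 14

Mannor & Tsitsiklis (2004, Theorem 1) imply that there are absolute $c>0$ and $\delta_0\in(0,1/4]$ with the following property. For $n\ge2$, $\epsilon<1/8$ and $\delta\le\delta_0$, finding an $\epsilon$-optimal single candidate w.p. $\ge1-\delta$ takes at least $c\frac n{\epsilon^2}\ln\frac1\delta$ expected queries on some Bernoulli instance.

Now apply Lemma 13 with $L=r+1$, $p=\frac12+L\epsilon$, $q=\frac12-L\epsilon$ and $\beta=1/5$. Here $d\le22L^2\epsilon^2$. A decoy is $2\epsilon$ worse than the perfect team, so a correct algorithm outputs the perfect team w.p. at least $3/4>3\beta$. Let $C_r=(10L)^{L+3}$.

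If $\log^{(r)}n\ge C_r$, a correct algorithm for $X_{n,L}$ with $mn$ expected queries must have $dm>\log^{(r)}n/C_r$. Otherwise $\log^{(r)}n$ is bounded in terms of $r$, and the first bound suffices. Taking the harder of the two decision sets proves the theorem. $\square$

### C.3. Proof of Theorem 15 and Corollary 16

For the lower bound on $\rho$, run SHADOW with $L+1$ levels, $\min\{r,L+1\}$ interviews, and $\epsilon=1/4$. Its expected number of queries is $O(n\max\{1,\ln m\})$, which is at most $mn$ for $m\ge m_0$. When $\mathrm{OPT}\ge1/2$ we have $\mathrm{OPT}-\epsilon\ge\mathrm{OPT}/2$. Hence

$$\rho\ge\frac{\min\{r,L+1\}}{64(L+1)}\ge\frac1{128}\min\Big\{1,\frac rL\Big\}.$$

For the upper bound we need only $m\ge1$. Let $A=(2L^3)^{L+4}$, $s=\log^*A$ and $K=L-s$. Then $s=O(\log^*L)$, so $K/L\to1$. For the finitely many $L$ with $K<3$, take $\gamma_L=L$ and use $\rho\le1$. If $r\ge K$, then $\rho\le1\le r/K$. So assume that $K\ge3$ and $r<K$.

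Write $\exp^{(s)}$ for the $s$-fold exponential. Since $e^{ma}\ge me^a$ for $a,m\ge1$, induction gives $\exp^{(s)}(m)\ge m\exp^{(s)}(1)\ge mA$. By the definition of $L$, $\log^{(L-1)}n>m$. Therefore

$$\log^{(K-1)}n\ge\exp^{(s)}(m)\ge mA.$$

Apply Lemma 13 with team size $K$, $p=1/2$ and $q=\beta=K^{-2}$. Its hypothesis holds because $d\le K^2$. On the resulting instance $\mathrm{OPT}=1/2$, the perfect team is output w.p. at most $3K^{-2}$, and every other team has value at most $r/(2K)+K^{-2}$. Thus

$$\rho\le\frac rK+\frac5{K^2}\le\Big(1+\frac5K\Big)\frac LK\cdot\frac rL,$$

which proves the theorem.

For the corollary, $K=(1-o(1))\log^*n$. If $r<K$, then since $3K^{-2}<3/4$, the decoys must be $\epsilon$-optimal. This forces $r\ge(1-2\epsilon-2K^{-2})K$. $\square$

### C.4. Proof of Theorem 17

Let $C=\lfloor\frac12(\ln n/m)^{1/4}\rfloor$. The claim is trivial if $C<4$, so assume $C\ge4$. Then $\ln n\ge4096$. Set

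$$s=\lceil e^{C^3m}\rceil,\qquad R=\lceil5Cs\ln n\rceil,\qquad g=\Big\lfloor\frac n{2C^2R^{C-1}}\Big\rfloor.$$

We have $R\le(\ln n)^2e^{C^3m}$, so $C\ln R\le\frac1{16}\ln n+(\ln n)^{1/4}\ln\ln n\le\ln n$. Also $2C^2s\le R$. Together these give $g\ge s$.

*Candidates.* Blocks $b=1,\dots,C$ arrive in this order. Block $b$ has $k_b=R^{b-1}$ positions. Each position has $C$ cells, and each cell has $2g_b$ candidates indexed by $[2g_b]$, where $g_b=gR^{C-b}$. Note that $k_bg_b\ge n/(4C^2)$. Leftover candidates arrive last and appear in no decision.

*Decisions.* A *list* $Z_b$ specifies an $s$-subset $Z_{b,j}\subset[2g_b]$ for each position $j$ of block $b$. For $b\ge2$ there are at most $n^{2sk_{b-1}}$ sequences $Z_{<b}=(Z_1,\dots,Z_{b-1})$. Fix maps $\phi_b$ from these sequences to $[C]^{k_b}$ such that the images of distinct sequences agree in at most $3k_b/C$ positions.

A random map has this property with positive probability. By the Chernoff bound a given pair fails w.p. at most $e^{-k_b/C}$, and $n^{4sk_{b-1}}e^{-k_b/C}<1$. Let $\phi_1$ be constant.

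A decision consists of lists $Z_1,\dots,Z_C$ and indices $h_{b,j}\in Z_{b,j}$. At position $j$ of block $b$, it puts weight $1/(Ck_b)$ on the candidate with index $h_{b,j}$ in cell $\phi_b(Z_{<b})_j$.

*Values.* Independently for each $(b,j)$, choose a uniform $g_b$-subset $H_{b,j}\subset[2g_b]$ and a uniform $h^*_{b,j}\in H_{b,j}$. Let $Z^*_{b,j}$ consist of $h^*_{b,j}$ and $s-1$ uniformly chosen indices outside $H_{b,j}$. At position $(b,j)$, the candidates of cell $\phi_b(Z^*_{<b})_j$ with indices in $H_{b,j}$ are strong, with value $1/2$. All others are weak, with value $1/C$. The decision $(Z^*,h^*)$ shows that $\mathrm{OPT}=1/2$.

Let $(Z,h)$ be the output, and let

$$Y=\sum_{b,j}\frac{\mathbf 1\{h_{b,j}=h^*_{b,j}\}}{Ck_b}.$$

Consider the first block, if any, with $Z_b\ne Z_b^*$. Before it, the chosen candidate is strong only if $h_{b,j}=h^*_{b,j}$. That block has weight $1/C$. After it, at most a $3/C$ fraction of each block's positions use the cell that contains the strong candidates. The output therefore has value at most

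$$\frac1C+\frac12\Big(Y+\frac4C\Big).\tag{3}$$

*Bounding $Y$.* Let $n_{b,j}$ be the number of queries to the strong candidate with index $h^*_{b,j}$. The values in blocks up to $b$ are determined by $Z^*_{<b}$ and the sets $H$. Given these and the transcript to the end of block $b$, the index $h^*_{b,j}$ is still uniform on $H_{b,j}$. So $\mathbb En_{b,j}$ is at most $1/g_b$ times the expected number of queries to position $(b,j)$, and

$$\sum_{b,j}\frac{\mathbb En_{b,j}}{Ck_b}\le\frac{mn}{C\cdot n/(4C^2)}=4Cm.$$

Fix $(b,j)$. Let $P$ be the joint law of the hidden variables and the run. Let $P'$ be the law with the same hidden variables when this one candidate is made weak. The chain rule for relative entropy gives

$$\mathrm{KL}(P\|P')=\mathbb En_{b,j}\cdot\mathrm{kl}(\tfrac12,\tfrac1C)\le\mathbb En_{b,j}\ln C.$$

Under $P'$, the values are determined by $Z^*$, the set $H_{b,j}\setminus\{h^*_{b,j}\}$, and the other sets $H$. Given these, $h^*_{b,j}$ is uniform on $Z^*_{b,j}$. Hence $P'(h_{b,j}=h^*_{b,j})\le1/s$. By data processing,

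$$P(h_{b,j}=h^*_{b,j})\le\frac{\mathbb En_{b,j}\ln C+\ln2}{\ln s}.$$

Summing with weights $1/(Ck_b)$ gives $\mathbb EY\le(4Cm\ln C+1)/(C^3m)\le5/C$. By (3), the expected value of the output is at most $6/C$, and so the same bound holds on some fixed instance. Since $C\ge\frac14(\ln n/m)^{1/4}$, this is at most $48(m/\ln n)^{1/4}\cdot\mathrm{OPT}$. $\square$
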